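# THE COST OF SPLITTING THE RESOLVENT OF A GENERALIZED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for split generalized equilibrium problems, such as that of Olona and Narain, evaluate the resolvent of a sum of two bifunctions at every step. We determine when boundedly many calls to the two separate resolvents can take its place, up to any given accuracy. We consider deterministic methods, a bounded closed convex set $C$ in a Hilbert space, and standard monotone bifunctions bounded by one. Let $V$ be the Banach space with unit ball $(C-C)/2$. If $V$ is superreflexive, the optimal worst-case gap after $N$ calls decays at least as fast as a negative power of $N$. Otherwise it stays above an absolute constant. The gap is $O(1/N)$ if $V$ is closed in the Hilbert space. If $V$ is not closed and $C$ is centrally symmetric, the gap is at least of order $N^{-1/2}$. If in addition $V$ is isomorphic to an $L_q$ space with $1<q<\infty$, its exact order is $N^{-\min\{1/2,\,1-1/q\}}$.

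*2020 Mathematics Subject Classification:* 47J25, 65K15, 46B07, 90C60.

*Keywords:* Generalized equilibrium problem, resolvent, splitting method, lower bound, superreflexive space.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subseteq H$ and bifunctions $F,\phi:C\times C\to\mathbb R$. The *generalized equilibrium problem* (GEP) asks for $x^*\in C$ with

$$F(x^*,y)+\phi(x^*,y)\ge0,\quad\forall\,y\in C.\tag{1.1}$$

Most methods for monotone problems of this kind rely on resolvents. For $r>0$ and $x\in H$, the resolvent $T_r^Fx$ is the point $z\in C$ satisfying

$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall\,y\in C.\tag{1.2}$$

In 2013, Kazmi and Rizvi [8] coupled two problems of the form (1.1) through a bounded linear operator $A$, obtaining the *split generalized equilibrium problem*. In 2025, Olona and Narain [13] added a fixed point constraint for a demimetric mapping and proposed an inertial viscosity method. Its central step is

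$$u_n=T_{r_n}^{F_1+\phi_1}\big(w_n-\gamma_nA^*(I-T_{r_n}^{F_2+\phi_2})Aw_n\big).\tag{1.3}$$

This step requires the resolvent of each sum $F_i+\phi_i$, which may be hard to compute even when the resolvents of $F_i$ and $\phi_i$ are explicit. A natural improvement would use only the latter.

In 2009, Moudafi [10] proposed methods of this type for (1.1), with ergodic convergence. In 2012, Briceño-Arias [3] proved that the Douglas–Rachford scheme

$$z_k=T_r^Fx_k,\qquad z_k'=T_r^\phi(2z_k-x_k),\qquad x_{k+1}=x_k+z_k'-z_k\tag{1.4}$$

converges weakly on solvable problems when $\operatorname{span}(C-C)$ is closed. The same condition appears in the sum rule of Boţ and Grad [2]. It fails for every infinite-dimensional compact set, and for the box constraint $|u|\le1$ in $L_2(0,1)$. For convex minimization, Ryu, Liu and Yin [16] studied (1.4) in finite dimensions without assuming a dual solution. Woodworth and Srebro [19] proved lower bounds for proximal methods applied to sums of Lipschitz convex functions on Euclidean balls.

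In this article, we ask how far this improvement can go on a given bounded set $C$. Let $E_N(C)$ be the smallest gap that a deterministic method can guarantee with $N$ calls to the separate resolvents, when $|F|,|\phi|\le1$ (Definition 2.3). Let $V$ be $\operatorname{span}(C-C)$ with unit ball $(C-C)/2$. We prove the following.

1. If $V$ is superreflexive, then $E_N(C)=O(N^{-\alpha})$ for some $\alpha>0$. Otherwise $E_N(C)\ge2^{-15}$ for all $N$. The same alternative decides whether the resolvents in (1.3) can be approximated at bounded cost.
2. If $V$ is closed in $H$, then $E_N(C)=O(1/N)$. If $V$ is not closed and $C$ is centrally symmetric, then $E_N(C)\ge cN^{-1/2}$.
3. If, in the latter case, $V$ is isomorphic to an $L_q$ space with $1<q<\infty$, then $E_N(C)\asymp N^{-\min\{1/2,\,1-1/q\}}$.

Thus the condition of [3] is not needed for a uniform rate, but on symmetric sets it is exactly what is needed for a rate better than $N^{-1/2}$.

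The lower bounds are the main contribution. They use the resisting oracle idea of Nemirovsky and Yudin [11], triangular systems of James [7], and an extension argument in the spirit of Debrunner and Flor [5]. The upper bounds adapt mirror descent and dual averaging [11, 12], and a standard estimate for (1.4). Sridharan and Tewari [18] related the smoothness of a Banach space to regret in online linear optimization. Their lower bounds do not apply here, because each resolvent call solves a whole regularized problem, at a scale of the method's choosing and in a norm different from that of $V$.

Section 2 fixes the model and collects known facts. Section 3 proves the upper bounds, the lower bounds and the main theorem. Section 4 gives examples.

## 2. Preliminaries

From now on, $C$ is bounded, closed and convex, with diameter $D>0$. The symbol $\|\cdot\|$ denotes the norm of $H$, and continuity on $C$ refers to this norm.

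**Assumption 2.1.** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $\mathcal B(C)$ be the class of such bifunctions with $|F|\le1$. It contains $F_h(x,y)=h(y)-h(x)$ for every continuous convex $h:C\to[0,1]$.

**Lemma 2.2.** ([1], [4, Lemma 2.12]) *Under Assumption 2.1, (1.2) has exactly one solution for each $r>0$ and $x\in H$.*

For $z=T_r^Fx$, (1.2) and (A2) give

$$F(y,z)\le\tfrac1r\langle x-z,z-y\rangle,\quad\forall\,y\in C.\tag{2.1}$$

If $F\in\mathcal B(C)$, then taking $y=P_Cx$ in (1.2) gives

$$\|T_r^Fx-P_Cx\|^2\le r.\tag{2.2}$$

**Definition 2.3.** The *gap* of $w\in C$ is

$$G(w)=\sup_{y\in C}\,[F(y,w)+\phi(y,w)].$$

An *$N$-call method* knows $C$ and makes $N$ successive calls. In each call it chooses $r>0$, $x\in H$ and one of the two bifunctions, and receives $T_r^Fx$ or $T_r^\phi x$. It then outputs $w\in C$. All choices are arbitrary deterministic functions of the previous answers. We set

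$$E_N(C)=\inf_{N\text{-call methods}}\ \sup_{F,\phi\in\mathcal B(C)}G(w).$$

By (1.2), $\|w-T_r^{F+\phi}w\|^2\le rG(w)$. Together with (A2), this shows that $G(w)=0$ exactly when $w$ solves (1.1).

The set $B=(C-C)/2$ is convex, symmetric and weakly compact. Its gauge $\|\cdot\|_V$ therefore makes $V=\operatorname{span}(C-C)$ a Banach space with closed unit ball $B$. We write $\|\cdot\|_*$ for the dual norm. Note that $\|y-y'\|_V\le2$ for $y,y'\in C$, and that $B=C$ if $C=-C$. Elements of $H$ act on $V$ through the inner product.

**Lemma 2.4.** *The set $\{b\in H:\|b\|_*\le1\}$ is weak-star dense in the unit ball of $V^*$. If $V$ is reflexive, it is norm dense, and every element of $V^*$ is uniformly $\|\cdot\|$-continuous on $B$.*

*Proof.* Since $B$ is closed and convex in $H$, this set is $1$-norming for $V$, and the bipolar theorem gives the first claim. In the reflexive case, Mazur's theorem gives norm density. Each element of $V^*$ is then a uniform limit on $B$ of $\|\cdot\|$-Lipschitz functions. $\square$

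For $1<p\le2$, we call $V$ *$p$-smoothable* if it has an equivalent norm $|\cdot|\ge\|\cdot\|_V$ such that $\Psi=|\cdot|^p/p$ is differentiable and, for some $K_0$,

$$\Psi(s+d)\le\Psi(s)+\Psi'(s)d+K_0\|d\|_V^p,\quad\forall\,s,d\in V.\tag{2.3}$$

Such a space is reflexive. For $1<q<\infty$, every $L_q$ space is $\min\{q,2\}$-smoothable. Recall that $V$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

**Lemma 2.5.** *The following hold for any Banach space $V$.*

(i) ([14, 20]) *If $V$ is superreflexive, it is $p$-smoothable for some $p\in(1,2]$.*

(ii) ([7]) *If $V$ is not superreflexive, then for every $n$ there are $v_1,\dots,v_n\in V$ and $\xi_1,\dots,\xi_n\in V^*$, all of norm at most one, with $\xi_i(v_j)=1/2$ for $i\le j$ and $\xi_i(v_j)=0$ for $i>j$.*

(iii) ([6, 15]) *If $V$ is superreflexive, there is $K\ge1$ with the following property. For every $m$ and every infinite-dimensional subspace $W\subseteq V$, there are operators $J:\ell_2^m\to W$ and $\Pi:V\to\ell_2^m$ of norm at most $K$ with $\Pi J=I$.*

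(iv) ([9, Proposition 2.c.4]) *If a bounded operator on an infinite-dimensional $V$ is not bounded below on any closed subspace of finite codimension, then it has restrictions of arbitrarily small norm to infinite-dimensional subspaces.*

Part (iii) is a case of the theorem that spaces not containing $\ell_1^n$ uniformly are locally $\pi$-Euclidean.

## 3. Main result

We begin with the method that gives the upper bound. Given $z,z'\in C$, put $\varepsilon=\|z-z'\|_V$ and choose $u,u'\in C$ with $z-z'=\frac\varepsilon2(u'-u)$. We call

$$w=\frac{z+\frac\varepsilon2u}{1+\frac\varepsilon2}=\frac{z'+\frac\varepsilon2u'}{1+\frac\varepsilon2}\in C$$

a *merger* of $z$ and $z'$. For $F,\phi\in\mathcal B(C)$, convexity and $G(w)\ge0$ give

$$G(w)\le\big(1+\tfrac\varepsilon2\big)G(w)\le\sup_{y\in C}\,[F(y,z)+\phi(y,z')]+\varepsilon.\tag{3.1}$$

**Algorithm.** Assume that $V$ is $p$-smoothable.

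*Initialization:* Choose $c\in C$ and $n\ge1$. Put $\gamma=n^{-(1-1/p)}$, $r=D^2/\gamma$ and $s_0=0$.

*Iterative process:* For $k=1,\dots,n$, use Lemma 2.4 to choose $b_k\in H$ with $\|b_k-\gamma\Psi'(s_{k-1})\|_*\le\gamma$, and compute

$$z_k=T_r^F(c-rb_k),\qquad z_k'=T_r^\phi(c+rb_k),\qquad s_k=s_{k-1}+z_k-z_k'.$$

*Output:* A merger $w$ of the averages $\bar z=\frac1n\sum_k z_k$ and $\bar z'=\frac1n\sum_k z_k'$.

**Lemma 3.1.** *If $V$ is $p$-smoothable, then $E_{2n}(C)\le(5+4K_0)\,n^{-(1-1/p)}$. If $V$ is closed in $H$, then $E_N(C)=O(1/N)$.*

*Proof.* Put $d_k=z_k-z_k'$, so that $\|d_k\|_V\le2$. By (2.1) and (2.3), for every $y\in C$,

$$\begin{aligned}F(y,z_k)+\phi(y,z_k')&\le2\gamma-\langle b_k,d_k\rangle\le4\gamma-\gamma\Psi'(s_{k-1})d_k\\&\le\gamma\big(4+4K_0+\Psi(s_{k-1})-\Psi(s_k)\big).\end{aligned}$$

With $\varepsilon=\|\bar z-\bar z'\|_V$, we have $\Psi(s_n)/n\ge(\varepsilon/\gamma)^p/p\ge\varepsilon/\gamma-1$. Averaging over $k$ gives

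$$F(y,\bar z)+\phi(y,\bar z')\le(5+4K_0)\gamma-\varepsilon.$$

The first claim follows from (3.1).

If $V$ is closed, then $\|\cdot\|_V\le\kappa\|\cdot\|$ on $V$ for some $\kappa$, by the open mapping theorem. Run (1.4) with $r=1$ and $x_1\in C$. As in [16, Lemma 4], inequality (2.1) gives

$$F(y,z_k)+\phi(y,z_k')\le\langle x_{k+1}-x_k,y-x_{k+1}\rangle\le\tfrac12\|x_k-y\|^2-\tfrac12\|x_{k+1}-y\|^2.$$

Put $R=\|x_{n+1}-x_1\|=n\|\bar z-\bar z'\|$. The right sides sum to at most $DR-R^2/2$. By (3.1), a merger of the averages has gap at most

$$\frac{(D+\kappa)R-R^2/2}{n}\le\frac{(D+\kappa)^2}{2n}.\qquad\square$$

For the lower bounds, we answer the calls first and choose the bifunctions afterwards.

A *record* is a finite list of pairs $(z_i,\ell_i)$, with $z_i\in C$ and $\ell_i$ continuous and affine on $H$, such that the function $L=\max\{0,\max_i\ell_i\}$ satisfies

$$L\le1\ \text{ on }C,\qquad L(z_i)=\ell_i(z_i)\ \text{ for all }i.$$

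To *answer* a call $(r,x)$ is to return a point $z$ and append a pair $(z,\ell)$, where $\ell$ has gradient $(x-z)/r$, so that the list remains a record.

A continuous convex function $m$ on $C$ is *compatible* with the record if $m\le1$ and $m(z_i)\le L(z_i)$ for all $i$. In that case $h=\max\{L,m\}$ maps $C$ into $[0,1]$, and each $\ell_i$ supports $h$ at $z_i$. By (1.2), all recorded answers are then true resolvent values of $F_h$.

We keep a record $\mathcal R^+$ for $F$ and a record $\mathcal R^-$ for $\phi$, both initially empty, with functions $L^\pm$. For $\sigma>0$, a point $y\in C$ is *$\sigma$-free* if there are $\beta\in\mathbb R$ and a continuous affine function $\zeta$ on $C$ such that, for both signs,

$$\zeta(y)=0,\qquad L^\pm(y)\le\beta-\sigma,\qquad\beta\pm\zeta\ \text{ is compatible with }\mathcal R^\pm.$$

**Lemma 3.2.** *If $y$ is $\sigma$-free, there are continuous convex $h^\pm:C\to[0,1]$ such that $F=F_{h^+}$ and $\phi=F_{h^-}$ give all the recorded answers, and $h=h^++h^-$ satisfies*

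$$h(w)-h(y)\ge\frac{2\sigma}D\|w-y\|,\quad\forall\,w\in C.\tag{3.2}$$

*If a method ends with two $\sigma$-free points at distance at least $\delta$, its worst-case gap is at least $\sigma\delta/D$.*

*Proof.* Take

$$h^\pm=\max\Big\{L^\pm,\ \beta-\sigma\pm\zeta+\frac\sigma D\|\cdot-y\|\Big\}.$$

The second entry is at most $\beta\pm\zeta$, so it is compatible. Moreover $h\ge2(\beta-\sigma)+\frac{2\sigma}D\|\cdot-y\|$, with equality at $y$. This proves (3.2).

Two free points yield two problems on which the method receives the same answers, and so returns the same $w$. One of the points, say $y$, satisfies $\|w-y\|\ge\delta/2$. For its problem, $G(w)\ge h(w)-h(y)\ge\sigma\delta/D$. $\square$

The next lemma is the key step. In a long ordered list of candidates, one survives any given call with a small loss. The required length does not depend on the call.

**Lemma 3.3.** *Consider a record with function $L$. Let $\alpha\ge0$, $0<\eta\le1$ and $n\ge4\eta^{-4}$. Let $m_1,\dots,m_n$ be compatible functions and $X_1,\dots,X_n\subseteq C$ nonempty finite sets such that*

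$$L\le\alpha\ \text{ on every }X_s,\qquad m_t\le\alpha\ \text{ on }X_s\ \text{ whenever }s<t.$$

*Then any call $(r,x)$ can be answered so that, for some $s$, the function $m_s-\eta$ is compatible with the new record, and the new function $L$ is at most $\alpha+\eta$ on $X_s$.*

*Proof.* Let $\Omega$ be the convex hull of $C\times\{1\}$ and the points $(z_i,L(z_i))$. Let $\Omega_s$ be the convex hull of $\Omega$ and $X_s\times\{\alpha+\eta\}$. These sets are weakly compact. Put $L_s=\max\{L,m_s-\eta\}$ and

$$\Phi_s(z;y,u)=L_s(z)+\tfrac1r\langle x-z,y-z\rangle-u,\qquad z\in C,\ (y,u)\in\Omega_s.$$

Suppose that $\Phi_s(z;\cdot)\le0$ on $\Omega_s$ for some $s$ and $z$. Then $\ell=L_s(z)+\frac1r\langle x-z,\cdot-z\rangle$ satisfies

$$\ell\le1\text{ on }C,\qquad\ell(z_i)\le L(z_i),\qquad\ell\le\alpha+\eta\text{ on }X_s,\qquad\ell(z)=L_s(z).$$

Hence $(z,\ell)$ is the required answer.

Assume that no such $s$ and $z$ exist. The function $\Phi_s$ is convex and continuous in $z$, and affine and weakly continuous in $(y,u)$. By weak compactness and the minimax theorem [17], for each $s$ there is $(y_s,u_s)\in\Omega_s$ with

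$$\Phi_s(z;y_s,u_s)>0,\quad\forall\,z\in C.\tag{3.3}$$

Write $(y_s,u_s)=(1-\mu_s)(y',u')+\mu_s(y'',\alpha+\eta)$, where $\mu_s\in[0,1]$, $(y',u')\in\Omega$ and $y''\in\operatorname{conv}X_s$. Convexity and compatibility give $L(y')\le u'$ and $m_t(y')\le u'$. Since also $m_t\le1$, we obtain

$$L(y_s)\le u_s-\eta\mu_s,\qquad m_t(y_s)\le u_s-\eta\mu_s+\mu_s\mathbf 1_{\{s\ge t\}}.$$

Taking $z=y_s$ in (3.3) gives $L_s(y_s)>u_s$. This forces $m_s(y_s)-\eta>u_s$, and hence $\mu_s>\eta$. Therefore

$$L_t(y_s)-u_s\le-\eta^2+\mathbf 1_{\{s\ge t\}},\qquad1\le s,t\le n.\tag{3.4}$$

Extend $(y_s,u_s)$ to $s\in\mathbb Z$ with period $n$. Put $\lambda=n^{-1/2}$ and

$$w_t=\sum_{k\ge0}\lambda(1-\lambda)^ky_{t-k}\in C.$$

Then $w_0=w_n$ and $\lambda(y_t-w_t)=(1-\lambda)(w_t-w_{t-1})$. Consequently

$$\sum_{t=1}^n\langle x-w_t,y_t-w_t\rangle=-\frac{1-\lambda}{2\lambda}\sum_{t=1}^n\|w_t-w_{t-1}\|^2\le0.$$

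Apply (3.3) with $s=t$ and $z=w_t$, and sum over $t$. By convexity of $L_t$ and periodicity of $u_t$,

$$0<\sum_{k\ge0}\lambda(1-\lambda)^k\sum_{t=1}^n\big(L_t(y_{t-k})-u_{t-k}\big).$$

By (3.4), the inner sum is at most $-n\eta^2+n$ for $k=0$. For $k\ge1$ it is at most $-n\eta^2+k$, since the indicator vanishes when $t>k$. Thus

$$0<-n\eta^2+\lambda n+\frac{1-\lambda}\lambda\le-n\eta^2+2\sqrt n\le0,$$

a contradiction. $\square$

**Lemma 3.4.** *Suppose that $V$ is not superreflexive, and put $\theta=1/160$. For every $M$ there are two-point sets $Y_1,\dots,Y_M\subseteq C$ of diameter at least $D/64$, and continuous affine functions $\zeta_1,\dots,\zeta_M$ on $H$, such that $|\zeta_i|\le1/2$ on $C$ and*

$$\zeta_i\ge\theta\ \text{ on }Y_j\ \text{ if }i<j,\qquad\zeta_i\le-\theta\ \text{ on }Y_j\ \text{ if }i>j.$$

*Proof.* Choose $c_0,c_1\in C$ with $\|c_0-c_1\|\ge D/2$. Take a sufficiently long system from Lemma 2.5(ii), and write $v_j=(u_j-u_j')/2$ with $u_j,u_j'\in C$. The functions $f_i=\xi_i(\cdot-c_0)$ satisfy $|f_i|\le2$ on $C$. For $i<j$,

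$$[f_i(u_j)-f_j(u_i)]-[f_i(u_j')-f_j(u_i')]=1.$$

So either the first bracket is at least $1/2$, or the second is at most $-1/2$. By Ramsey's theorem, we pass to a long subsystem on which the same alternative always holds. Replacing $(u_j,\xi_j)$ by $(u_j',-\xi_j)$ if necessary, we may assume it is the first.

A second use of Ramsey's theorem leaves $M$ indices for which all the numbers $f_j(u_i)$, $i<j$, lie in one interval $[b,b+1/8]$ with $|b|\le2$. Then $f_i(u_j)-b-5/16$ is at least $3/16$ for $i<j$, and at most $-3/16$ for $i>j$.

By Lemma 2.4, replace each $\xi_i$ by an element of $H$ of dual norm at most one, changing these finitely many values by at most $1/16$. Put

$$Y_j=\big\{\tfrac{31}{32}u_j+\tfrac1{32}c_0,\ \tfrac{31}{32}u_j+\tfrac1{32}c_1\big\}.$$

On $Y_j$, the function $f_i$ differs from $f_i(u_j)$ by at most $1/16$. The functions $\zeta_i=(f_i-b-5/16)/10$ have the stated properties. $\square$

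**Lemma 3.5.** *If $V$ is not superreflexive, the calls of any $N$-call method can be answered so that it ends with two $\frac1{320}$-free points at distance at least $D/64$.*

*Proof.* Put $\theta=1/160$ and $\eta=\theta/(4N)$. Choose an integer $n\ge4\eta^{-4}$, and apply Lemma 3.4 with $M=3n^N$. After $k$ calls we keep an interval $I$ of $3n^{N-k}$ indices such that, for all $i\in I$ and both signs,

$$L^\pm\le k\eta\ \text{ on }Y_i,\qquad\theta-k\eta\pm\zeta_i\ \text{ is compatible with }\mathcal R^\pm.\tag{3.5}$$

This holds for $k=0$.

Suppose that the next call concerns $F$. Divide $I$ into $n$ equal intervals $I_1,\dots,I_n$, in increasing order. Lemma 3.3 applies to $\mathcal R^+$ with

$$\alpha=k\eta,\qquad X_s=\bigcup_{j\in I_s}Y_j,\qquad m_s=\max_{i\in I_s}(\theta-k\eta+\zeta_i),$$

because $m_t\le0$ on $X_s$ for $s<t$. It provides an answer and an interval $I_s$ on which (3.5) holds for $k+1$. If the call concerns $\phi$, use $\mathcal R^-$ and $-\zeta_i$, and number the intervals in decreasing order.

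After $N$ calls, $I=\{j-1,j,j+1\}$ for some $j$. Let $y\in Y_j$. Since $\zeta_{j-1}(y)>0>\zeta_{j+1}(y)$, some convex combination $\zeta$ of these two functions vanishes at $y$. By (3.5), $3\theta/4\pm\zeta$ is compatible with $\mathcal R^\pm$, and $L^\pm(y)\le\theta/4$. So both points of $Y_j$ are $(\theta/2)$-free. $\square$

We now turn to rates in the superreflexive case. When $V$ is not closed, we use two subspaces on which the norm of $H$ has very different scales. Any parameter $r$ is then too small for the first or too large for the second.

**Lemma 3.6.** *Let $C=-C$ and let $V$ be superreflexive.*

(a) *If $V$ is not closed in $H$, then $E_N(C)\ge cN^{-1/2}$.*

(b) *If $V$ has a complemented subspace isomorphic to $\ell_q$, $1<q<2$, then $E_N(C)\ge cN^{-(1-1/q)}$.*

*Here $c>0$ does not depend on $N$.*

*Proof.* **Step 1: the invariant.** Fix $v\in\frac14C$ with $\|v\|\ge D/16$. Let $\theta\in(0,1/4]$ be chosen below, and put $\eta=\theta/(4N)$. After $k$ calls we keep $y\in V$ and $\xi\in V^*$ such that, with $Y=\{y-v,y+v\}$,

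$$\xi(v)=0,\qquad L^\pm\le k\eta\ \text{ on }Y,\qquad\theta-k\eta\pm\xi(\cdot-y)\ \text{ is compatible with }\mathcal R^\pm.\tag{3.6}$$

Initially $y=0$ and $\xi=0$. All elements of $V^*$ are continuous on $C$ by Lemma 2.4.

Call a pair $(e,e^*)\in V\times V^*$ *fresh* if:

- $e^*(e)=\theta$;
- $e$ is annihilated by $\xi$ and by the linear parts of all $\ell_i$ in both records;
- $e^*$ annihilates $v$ and all $z_i-y$ from both records.

Before any call, the last two requirements amount to at most $2N$ homogeneous linear equations. If $(e,e^*)$ is fresh, so is $(-e,-e^*)$. In Steps 3 and 4 we ensure that throughout

$$\|y\|_V,\ \|e\|_V,\ \|\xi\|_*,\ \|e^*\|_*\le\tfrac14.\tag{3.7}$$

Under (3.7), the affine functions in (3.6) are automatically at most one on $C$. After $N$ calls, (3.6) shows that $y-v$ and $y+v$ are $(\theta/2)$-free. Lemma 3.2 then gives

$$E_N(C)\ge\theta/16.\tag{3.8}$$

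**Step 2: two ways to answer.** Suppose that the next call $(r,x)$ concerns $F$. For $\phi$, exchange the records and replace $\xi$ by $-\xi$. Given a fresh pair, put

$$m=\theta-k\eta+(\xi-e^*)(\cdot-y),\qquad h=\max\{L^+,m\}.$$

By (3.7), $m\le\frac14+\frac12\cdot\frac54<1$ on $C$. By freshness and (3.6), $m$ is compatible with $\mathcal R^+$. Answer with

$$z=T_r^{F_h}x,\qquad\ell=h(z)+\tfrac1r\langle x-z,\cdot-z\rangle.$$

This extends the record, since $\ell\le h$ on $C$ and $\ell(z)=h(z)$. Moreover $Y+e\subseteq C$. On this set $m=-k\eta$, and the old functions $L^\pm$ are at most $k\eta$. Hence

$$\ell\le k\eta\ \text{ on }Y+e,\qquad\ell(z)\ge\theta-k\eta+(\xi-e^*)(z-y).\tag{3.9}$$

We recover (3.6) for $k+1$ in either of two situations. In each, the sign of the fresh pair is chosen before answering.

*Move I.* Suppose that $|e^*(w-w')|\le\eta$ whenever $w,w'\in C$ and $\|w-w'\|^2\le r$. Choose the sign so that $e^*(P_Cx-y)\le0$. By (2.2), $e^*(z-y)\le\eta$, so

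$$\ell(z)\ge\theta-(k+1)\eta+\xi(z-y).$$

By (3.9) and freshness, (3.6) holds for $k+1$ with $(y+e,\xi)$ in place of $(y,\xi)$.

*Move II.* Suppose that $\|e\|\le\eta r/D$. Choose the sign so that $\langle x,e\rangle\ge0$. Since $\|z\|\le D$, we have $\frac1r\langle x-z,e\rangle\ge-\eta$, so $\ell\le(k+1)\eta$ on $Y$. By (3.9) and freshness, (3.6) holds for $k+1$ with $(y,\xi-e^*)$ in place of $(y,\xi)$.

**Step 3: proof of (a).** Take $K$ from Lemma 2.5(iii) and put $\theta=1/(16K^2\sqrt N)$. Choose $J_1,\Pi_1$ as in that lemma, with $W=V$ and dimension $3N$. By Lemma 2.4, there is $r_0>0$ such that

$$\|\Pi_1(w-w')\|_2\le\eta\quad\text{whenever }w,w'\in C,\ \|w-w'\|^2\le r_0.$$

The inclusion $V\to H$ is not bounded below on any closed subspace of finite codimension, since otherwise its range would be closed. By Lemma 2.5(iv), there is an infinite-dimensional subspace $W$ on which $\|\cdot\|\le(\eta r_0/D)\|\cdot\|_V$. Choose $J_2,\Pi_2$ for this $W$, again with dimension $3N$.

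For a unit vector $u\in\ell_2^{3N}$, use

$$\begin{aligned}&\text{Move I with}&&e=4K\theta J_1u,&&e^*=\tfrac1{4K}\langle u,\Pi_1\cdot\rangle,&&\text{if }r\le r_0,\\&\text{Move II with}&&e=\tfrac1{4K}J_2u,&&e^*=4K\theta\langle u,\Pi_2\cdot\rangle,&&\text{if }r>r_0.\end{aligned}$$

Choose $u$ so that the pair is fresh and $u$ is orthogonal to all earlier choices. This imposes at most $3N-1$ linear equations, so it is possible. By orthogonality, $\|y\|_V$ and $\|\xi\|_*$ never exceed $4K^2\theta\sqrt N=1/4$. Thus (3.7) holds, and (3.8) proves (a).

**Step 4: proof of (b).** Let $1/q+1/q'=1$. Take $J:\ell_q\to V$ and $\Pi:V\to\ell_q$ with $\Pi J=I$ and norms at most some $K\ge1$. Put $\theta=N^{-1/q'}/(32K^2)$ and $d=4N$. We use only Move II.

No tail of $\ell_q$ embeds isomorphically in $H$. So, given a call $(r,x)$, we can choose unit vectors $b_1,\dots,b_d\in\ell_q$ with $\|Jb_i\|\le\eta r/(Dd)$, whose supports are finite and disjoint from each other and from all supports used earlier. Let $b_i^*\in\ell_{q'}$ be their norming functionals, which have the same supports. For nonzero $u\in[-1,1]^d$, put

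$$b=d^{-1/q}\sum_iu_ib_i,\qquad b^*=\frac{d^{1/q}}{\sum_iu_i^2}\sum_iu_ib_i^*,\qquad e=\frac{Jb}{4K},\qquad e^*=4K\theta\,b^*\circ\Pi.$$

Then $e^*(e)=\theta$ and $\|e\|\le\eta r/D$.

Freshness imposes at most $2N$ homogeneous linear equations on $u$. Take for $u$ an extreme point of the corresponding section of the cube. At least $d-2N=d/2$ of its coordinates equal $\pm1$. Hence $\|b\|_q\le1$ and $\|b^*\|_{q'}\le2$.

The functionals $b^*$ from different calls have disjoint supports, so $\|\xi\|_*$ never exceeds $8K^2\theta N^{1/q'}=1/4$. Also $y$ remains zero. Thus (3.7) holds, and (3.8) proves (b). $\square$

**Theorem 3.7.** *Let $C$ be a bounded closed convex subset of $H$ with more than one point.*

(i) *If $V$ is superreflexive, then $E_N(C)=O(N^{-\alpha})$ for some $\alpha>0$. One may take $\alpha=1-1/p$ if $V$ is $p$-smoothable, and $\alpha=1$ if $V$ is closed in $H$.*

(ii) *If $V$ is not superreflexive, then $E_N(C)\ge2^{-15}$ for every $N$.*

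(iii) *If $C$ is centrally symmetric and $V$ is not closed in $H$, then $E_N(C)\ge cN^{-1/2}$ for some $c>0$ and all $N\geq1$.*

(iv) *If, in the situation of* (iii), *$V$ is isomorphic to an $L_q$ space with $1<q<\infty$, then*

$$E_N(C)\asymp N^{-\min\{1/2,\ 1-1/q\}}.$$

*The lower bounds hold already for minimizing a sum of two continuous convex functions $C\to[0,1]$.*

*Proof.* Part (i) follows from Lemmas 2.5(i) and 3.1, since $E_N(C)$ is nonincreasing in $N$. For (ii), Lemmas 3.2 and 3.5 give $E_N(C)\ge1/(320\cdot64)>2^{-15}$.

For (iii), translate so that $C=-C$. Apply (ii) if $V$ is not superreflexive, and Lemma 3.6(a) if it is.

In (iv), the upper bound is (i) with $p=\min\{q,2\}$. For $q\ge2$ the lower bound is (iii). For $q<2$ it is Lemma 3.6(b), because every infinite-dimensional $L_q$ space contains a complemented copy of $\ell_q$. $\square$

We now return to the resolvents used in (1.3).

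**Corollary 3.8.** *Let $C$ be as in Theorem 3.7.*

(i) *Suppose that $V$ is superreflexive, and let $\alpha$ be as in Theorem 3.7. For each $r>0$ and $x\in H$, the point $T_r^{F+\phi}x$ can be computed with error $O(N^{-\alpha/2})$ by $N$ calls, uniformly over $F,\phi\in\mathcal B(C)$.*

(ii) *Suppose that $V$ is not superreflexive, $x\in C$ and $r\ge2^{15}D^2$. For every $N$, every $N$-call method misses $T_r^{F+\phi}x$ by at least $D/256$ for some $F,\phi\in\mathcal B(C)$.*

*Proof.* (i) Put

$$\tilde F(z,y)=F(z,y)+\tfrac1r\langle z-x,y-z\rangle,\qquad M=1+\frac Dr\sup_{z\in C}\|z-x\|.$$

Then $\tilde F/M$ and $\phi/M$ belong to $\mathcal B(C)$. Each of their resolvents costs one call, since scaling only changes the parameter and

$$T_\rho^{\tilde F}u=T_{\rho'}^F\big(\rho'(u/\rho+x/r)\big),\qquad1/\rho'=1/\rho+1/r.$$

Theorem 3.7(i) gives $w\in C$ with $\sup_y[\tilde F(y,w)+\phi(y,w)]=O(N^{-\alpha})$.

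Let $\Theta=F+\phi$, $z=T_r^\Theta x$ and $y=(w+z)/2$. By (A1), (A4) and (2.1),

$$\Theta(y,w)\ge-\Theta(y,z)\ge\tfrac1r\langle x-z,y-z\rangle.$$

Since $w-y=y-z$, it follows that $\tilde F(y,w)+\phi(y,w)\ge\|w-z\|^2/(4r)$. This proves (i).

(ii) Let $y$ be either free point from Lemma 3.5, and let $h$ be the associated function from Lemma 3.2. The point $z=T_r^{F_h}x$ minimizes $h+\|\cdot-x\|^2/(2r)$ on $C$. By (3.2),

$$\frac{\|z-y\|}{160D}\le h(z)-h(y)\le\frac{D^2}{2r},$$

so $\|z-y\|\le D/256$. The two problems therefore have resolvent values at least $D/128$ apart, while the method gives the same output for both. $\square$

**Remark 3.9.** Theorem 3.7(ii) remains true if a call may also evaluate $F$ or $\phi$ at any pair of points. Such a call amounts to two requests for values of $h^+$ or $h^-$. In the proof of Lemma 3.5, run with $2N$ in place of $N$, handle a request at $z$ as follows.

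The numbers $a_s=\max\{L(z),m_s(z)\}$ lie in $[0,1]$, so $a_{s+1}\ge a_s-\eta$ for some $s$. Append $(z,\ell)$, where $\ell$ is an affine piece of $\max\{L,m_{s+1}\}$ active at $z$, and report $\ell(z)$. Then $\ell\le k\eta$ on $X_s$ and $\ell(z)\ge m_s(z)-\eta$. Hence (3.5) continues on $I_s$.

**Remark 3.10.** Our hard problems satisfy conditions (A1)–(A7) of [13], with $\phi$ monotone. When $C$ is compact, the coercivity condition there holds vacuously. They are instances of the problem of [13]: take both sets equal to $C$, the linear operator and the demimetric mapping equal to the identity, and $F_2=\phi_2=0$. The lower bounds therefore apply to every deterministic variant of that method that uses separate resolvents.

Only calls are counted in our upper bounds, and computations involving the geometry of $C$ are free. We do not treat randomized methods, and we do not determine the exact exponent for every superreflexive $V$.

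## 4. Examples

**Example 4.1.** Let $H=L_2(0,1)$ and $C_q=\{u:\|u\|_q\le1\}$ for $2\le q\le\infty$. Then $V=L_q(0,1)$, and Theorem 3.7 gives

$$E_N(C_2)=O(1/N),\qquad E_N(C_q)\asymp N^{-1/2}\quad(2<q<\infty),\qquad E_N(C_\infty)\ge2^{-15}.$$

The rate drops as soon as $q$ exceeds $2$. Under the box constraint $|u|\le1$, there is no uniform rate.

**Example 4.2.** Let $H=\ell_2$ and $C_q=\{x:\|(jx_j)_{j\ge1}\|_q\le1\}$ for $1\le q\le\infty$. These sets are compact. The space $V$ is isometric to $\ell_q$ and is not closed in $H$. Hence

$$E_N(C_q)\asymp\begin{cases}1,&q=1\text{ or }q=\infty,\\N^{-(1-1/q)},&1<q\le2,\\N^{-1/2},&2\le q<\infty.\end{cases}$$

Every exponent in $(0,1/2]$ is thus optimal for some compact set. By Theorem 3.7, no centrally symmetric set has $E_N(C)\asymp N^{-\alpha}$ with $1/2<\alpha<1$.

**Example 4.3.** In $H=\ell_2$, let

$$C=\Big\{x:\ \sum_{n\ge0}\Big(\sum_{2^n\le j<2^{n+1}}j|x_j|\Big)^2\le1\Big\}.$$

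Here $C$ is compact, and $V$ is isometric to the $\ell_2$-sum of the spaces $\ell_1^{2^n}$. This space is reflexive but not superreflexive, so $E_N(C)\ge2^{-15}$ for all $N$. Compactness of $C$ and reflexivity of $V$ together do not give a uniform rate.
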